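# ITERATION LOWER BOUNDS FOR FEASIBLE INTERIOR-POINT METHODS IN TWO-SIDED NEIGHBORHOODS ON GENERAL AND LINEAR FISHER MARKETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider feasible interior-point methods for the model $Ax=b$, $s=A^Ty$, $xs=w$ of Fisher markets. The method starts from a given point with $x^0s^0\ge w$, and its trajectory keeps $w/M\le xs\le Mx^0s^0$ for a fixed $M\ge2$. Let $n$ be the number of variables, and for $w>0$ let $\rho=\|x^0s^0-w\|/\min w\ge1$. If $n\ge4\log_2\rho$, the worst-case number of line segments needed to halve the residual is $\Theta(\min\{\rho,n^{1/4}\rho^{1/2}\})$, and full-Newton steps attain it. When $A$ and $b$ come from a market with linear utilities, the same order holds for $n\ge\rho^c$ with any fixed $c>0$, and it holds up to a factor $\rho^{o(1)}$ for $n\ge(\log_2\rho)^3$. We also construct a linear Fisher market with $3k+2$ buyers and $2k$ goods, and a starting point, all given by $O(k)$-bit numbers, for which at least $2^{k-1}$ segments are needed.

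2020 *Mathematics Subject Classification.* 90C33, 90C51, 91B50.

*Key words and phrases.* Fisher market, weighted linear complementarity problem, full-Newton step, iteration lower bound.

## 1. Introduction

The weighted linear complementarity problem (wLCP) was introduced by Potra [13] as a model for equilibrium computation, with the Fisher market as its leading example. His interior-point methods (IPMs) move the products $xs$ along a line from their initial value $x^0s^0$ to the weight vector $w$. Many full-Newton step and predictor-corrector methods for wLCP have followed; see, for instance, [3, 5].

Fu, Chi, Guo and Wen [9] study a full-Newton step method for the general Fisher market. They allow any strictly feasible start with $x^0s^0\ge w$, and state an iteration bound of order
$$\Big(1+\frac\beta\gamma\Big)\log\frac{\max(x^0s^0)+\beta}{\varepsilon},\qquad \beta=\|x^0s^0-w\|,\quad\gamma=\min w. \tag{1.1}$$
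The leading factor does not contain the dimension. However, it can be exponential in the input length, and it is infinite for the linear market, where $\gamma=0$. We determine how far this factor can be reduced by changing the kernel function, the step lengths or the path, while staying in a two-sided neighborhood.

The closest earlier lower bounds concern linear optimization. Deza, Nematollahi and Terlaky [7] and Nematollahi and Terlaky [12] bend the central path of a Klee–Minty cube by repeating redundant inequalities. This matches the square-root iteration bound up to a logarithmic factor. Since repetition amounts to weighting, their examples already show that a weighted path can turn exponentially often. Allamigeon, Benchimol, Gaubert and Joswig [1] prove an exponential bound on the number of segments in wide neighborhoods, with data of exponential bit length. This way of counting iterations is developed in [2] and applied to Markov decision processes in [11]. In comparison, our bounds prescribe no path, lose no logarithm for general $A$, and extend to the constraints of a linear market with short data.

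In a linear market, $n_c$ buyers with budgets $w_i$ share one unit of each of $n_p$ goods. The equilibria solve the Eisenberg–Gale program [8]
$$\max\sum_iw_i\log u_i\quad\text{s.t.}\quad\sum_ix_{ij}=1,\quad u_i-\sum_ju_{ij}x_{ij}=0,\quad u_i,x_{ij}\ge0. \tag{1.2}$$
The general Fisher market replaces these constraints by $Ax=b$, $x\ge0$, with any $A\in\mathbb R^{m\times n}$ of full row rank, and allows any $w\in\mathbb R^n_+$. Its optimality conditions form the wLCP
$$Ax=b,\quad s=A^Ty,\quad xs=w,\quad x,s\ge0. \tag{1.3}$$
For (1.2) we have $n=n_c(n_p+1)$ and $y=(p,\pi)$, where $p$ is the price vector. The slack of $u_i$ is $\pi_i$, and the slack of $x_{ij}$ is
$$s_{ij}=p_j-u_{ij}\pi_i.$$
The *allocation weights* $w_{ij}$, which belong to the variables $x_{ij}$, are zero in (1.2). To study $\beta/\gamma$ we also allow them to be positive.

## 2. Preliminaries

Write $z=(x,y,s)$ and
$$\mathcal F^0=\{z: Ax=b,\ s=A^Ty,\ x>0,\ s>0\}.$$
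If $\mathcal F^0\ne\emptyset$, then for each $\omega>0$ exactly one point of $\mathcal F^0$ satisfies $xs=\omega$ [10, 14]. We call it the $\omega$-center.

An *instance* consists of (1.3) and a point $z^0\in\mathcal F^0$ with $w^0:=x^0s^0\ge w$. Its weighted central path consists of the centers of
$$w(t)=tw^0+(1-t)w,\qquad0<t\le1.$$
When $w>0$ we define the *weight ratio* $\rho$, which we assume to be at least 1, and the number $\Lambda$ by
$$\rho=\beta/\gamma,\qquad\Lambda=\Lambda(n,\rho)=\min\{\rho,\ n^{1/4}\rho^{1/2}\}.$$

For $M\ge1$ consider the two-sided neighborhood
$$\mathcal B(M)=\{z\in\mathcal F^0:\ w/M\le xs\le Mw^0\}.$$
It contains every strictly feasible point whose products are within a factor $M$ of some vector between $w$ and $w^0$.

An *arc of degree $D$* is a curve $Z(\alpha)/Z_0(\alpha)$, $\alpha\in[0,1]$, where $Z$ is a vector polynomial, $Z_0$ is a polynomial positive on $[0,1]$, and both have degree at most $D$. Arcs of degree 1 are line segments. A *trajectory* is a continuous concatenation of arcs starting at $z^0$. It *halves the residual* if its last point satisfies $\|xs-w\|\le\beta/2$.

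For Newton-type steps, control of the iterates gives control of the whole trajectory.

**Lemma 2.1.** *Let $z$ and $z^+=z+\Delta z$ lie in $\mathcal B(M)$, and let $s\Delta x+x\Delta s\le2Mw^0$. Then the segment from $z$ to $z^+$ lies in $\mathcal B(2M)$.*

*Proof.* Put $c=(xs^++x^+s)/2$. Then
$$w/M\le\sqrt{xs\,x^+s^+}\le c=xs+\tfrac12(s\Delta x+x\Delta s)\le2Mw^0.$$
The products at $z+\alpha\Delta z$ equal the convex combination $(1-\alpha)^2xs+2\alpha(1-\alpha)c+\alpha^2x^+s^+$. ∎

Let $v=\sqrt{xs/w(t)}$. A step of length $\alpha\in[0,1]$ for a continuously differentiable kernel function $\psi$ satisfies
$$s\Delta x+x\Delta s=-\alpha\,w(t)\,v\,\psi'(v).$$
Suppose that at all iterates the entries of $v$ stay in a fixed compact subinterval of $(0,\infty)$. Then Lemma 2.1 places the trajectory in $\mathcal B(M)$ for a constant $M$.

In [9] the right-hand side is $w(t)(v^{-2}-v^2)$, and the proximity measure is $\delta(v)=\|v^{-3}-v\|$. The inequality $\delta(v)\le1$ forces $1/2\le v_i^2\le2$. Hence any run that keeps $\delta(v)\le1$ lies in $\mathcal B(4)$.

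**Lemma 2.2.** *Consider a trajectory with $N$ arcs of degree $D$, and $K$ time intervals with disjoint interiors. If a fixed linear function of $z$ has strictly opposite signs at the two ends of each interval, then $N\ge K/D$.*

*Proof.* Take the first zero of the function in each interval. It is a root in $(0,1]$ of the numerator on some arc where that numerator is not identically zero. Each arc has at most $D$ such roots. ∎

Our results are as follows.

- Theorems 3.3 and 3.6 show that, for fixed $M\ge2$ and $n\ge4\log_2\rho$, the worst-case number of segments needed to halve the residual in $\mathcal B(M)$ is $\Theta(\Lambda)$.
- Theorem 3.12 gives a lower bound exponential in the number of buyers, for linear markets with short data and a suitable start.
- Theorem 3.13 carries the bound $\Lambda$ over to linear markets with positive allocation weights. The loss is a constant factor when $M$ is fixed and $n\ge\rho^c$.

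We do not rely on (1.1). Its proof takes the scaled directions $v\Delta x/x$ and $v\Delta s/s$ to be orthogonal, whereas in general they are orthogonal only for the inner product weighted by $w(t)$. Section 3 contains the proofs, Section 4 gives explicit examples, and Section 5 discusses the scope of the results.

**Conventions.** Products, quotients, roots and inequalities of vectors are taken componentwise, as is the maximum of two vectors. The vector of ones is $e$. The symbols $\|\cdot\|$ and $\|\cdot\|_1$ denote the 2-norm and the 1-norm, and $\min\omega$ and $\max\omega$ are the extreme entries of $\omega$.

## 3. Analysis of iteration bounds

The upper bounds use the target-following technique of Jansen, Roos, Terlaky and Vial [10]. We include the short argument to obtain them in terms of $\Lambda$ and $M$. For $\omega>0$ put
$$\sigma(a;\omega)=\frac1{\sqrt{\min\omega}}\Big\|\frac{a-\omega}{\sqrt\omega}\Big\|\le\frac{\|a-\omega\|}{\min\omega}.$$
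A *chain* is a sequence of positive vectors $\omega^0,\dots,\omega^N$ with $\sigma(\omega^{j-1};\omega^j)\le1/4$ for all $j$. The Newton direction toward $\omega$ solves
$$A\Delta x=0,\qquad\Delta s=A^T\Delta y,\qquad s\Delta x+x\Delta s=\omega-xs. \tag{3.1}$$

> **Algorithm 1: Full-Newton steps along a chain**
>
> **Require:** an instance with $w>0$; a chain from $\omega^0=w^0$ to $\omega^N=w$; an accuracy $\varepsilon>0$.
>
> Set $z:=z^0$.
>
> **for** $j=1,\dots,N$: solve (3.1) with $\omega=\omega^j$ and set $z:=z+\Delta z$.
>
> **while** $\|xs-w\|>\varepsilon$: solve (3.1) with $\omega=w$ and set $z:=z+\Delta z$.

**Lemma 3.1** ([14]). *Orthogonal vectors $a,a'\in\mathbb R^n$ satisfy $\|aa'\|\le\frac{\sqrt2}4\|a+a'\|^2$.*

### 3.1. Upper Bounds

**Lemma 3.2.** *In Algorithm 1, every point of a step toward $\omega$ is strictly feasible and satisfies $\omega/2\le xs\le3\omega/2$. After the first loop $\|xs-w\|/\gamma\le1/4$, and each later step replaces this quantity by at most its square.*

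*Proof.* Suppose that $\sigma:=\sigma(xs;\omega)\le1/2$, as is true for the first step. Then $|xs-\omega|\le\sigma\omega$. Lemma 3.1, applied to $\sqrt{s/x}\,\Delta x$ and $\sqrt{x/s}\,\Delta s$, gives
$$\|\Delta x\Delta s\|\le\frac{\sqrt2}4\Big\|\frac{\omega-xs}{\sqrt{xs}}\Big\|^2\le\frac{\sigma^2}{\sqrt2}\min\omega. \tag{3.2}$$
At $z+\alpha\Delta z$ the products differ from $\omega$ by $(1-\alpha)(xs-\omega)+\alpha^2\Delta x\Delta s$. This is at most $\omega/2$ in absolute value, so no coordinate of $x$ or $s$ vanishes on the step.

The next target $\omega'$ has $\sigma(\omega;\omega')\le1/4$, and hence $\min\omega\le\frac54\min\omega'$. By (3.2),
$$\sigma(x^+s^+;\omega')\le\frac5{16\sqrt2}+\frac14<\frac12.$$
Thus the hypothesis holds at every step. The last two assertions follow from (3.2) with $\omega=w$. ∎

**Theorem 3.3.** *Let $w>0$ and $0<\varepsilon\le\gamma/4$.*

(a) *With an explicit chain on the line $w(t)$, Algorithm 1 stays in $\mathcal B(2)$ and takes at most $\lceil12\Lambda\rceil+\lceil\log_2\log_2(\gamma/\varepsilon)\rceil$ steps.*

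(b) *For every $M\ge2$, some trajectory in $\mathcal B(M)$ reaches $\|xs-w\|\le\varepsilon$ with $O(\Lambda/M+\sqrt n\log M+\log\log(\gamma/\varepsilon))$ segments.*

*Proof.* (a) Put $r=w^0-w\ge0$. For $N=\lceil4\rho\rceil$ the vectors $w(i/N)$, $i=N,\dots,0$, form a chain.

For $N=\lceil12\sqrt{\|r\|_1/\gamma}\,\rceil$ the vectors $w(i^2/N^2)$ also form a chain. Indeed, $\|r/\sqrt{w(t)}\|^2\le\|r\|_1/t$, so the move from $i+1$ to $i\ge1$ has
$$\sigma\le\frac{2i+1}{iN}\sqrt{\|r\|_1/\gamma}\le\frac14.$$
The move from 1 to 0 has $\sigma\le\|r\|/(N^2\gamma)\le1/144$.

Since $\|r\|_1\le\sqrt n\beta$, one of the two chains has length at most $\lceil12\Lambda\rceil$. Lemma 3.2 gives the claim.

(b) Let $\bar\mu=M^2\gamma/4$. We join three chains.

1. Use the targets $\max\{w^0,\mu e\}$, raising $\mu$ from $\gamma$ to $\bar\mu$ by factors of at most $1+1/(4\sqrt n)$. This is a chain of length $O(\sqrt n\log M)$.
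2. Go from $\max\{w^0,\bar\mu e\}$ to $\max\{w,\bar\mu e\}$ as in (a). The weight ratio here is at most $4\rho/M^2$, so the length is at most $\lceil24\Lambda/M\rceil$.
3. Use the targets $\max\{w,\mu e\}$, lowering $\mu$ to $\gamma$ by the same factors as in the first chain.

Along the resulting run $w/2\le xs\le3M^2w^0/8$. Multiplying $(y,s)$ by $2/M$ puts the run inside $\mathcal B(M)$. One segment at each end performs and undoes this scaling. ∎

The next bound shows that a lower bound of order $\Lambda$ requires $n=\Omega(\log\rho)$. The use of Bézout's theorem on central paths follows [6].

**Lemma 3.4.** *If $w>0$, some trajectory in $\mathcal B(2)$ reaches the solution with at most $1+8n2^n\log_2(2+\rho)$ segments.*

*Proof.* Let $z(t)$ be the $w(t)$-center and $z^*=z(0)$. From $(x(t)-x^*)^T(s(t)-s^*)=0$ we get
$$\sum_i\Big(x_is_i^*+x_i^*s_i-2\sqrt{w_i(t)w_i}\Big)=\big\|\sqrt{w(t)}-\sqrt w\big\|^2\le\frac{\beta^2}{4\gamma}.$$
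All summands are nonnegative. Therefore
$$x_i/x_i^*+s_i/s_i^*\le2\sqrt{1+\rho}+\rho^2/4\le(2+\rho)^2.$$
The product of these two ratios is at least 1, so both lie in $[(2+\rho)^{-2},(2+\rho)^2]$.

The path is analytic on $[0,1]$, because (3.1) is nonsingular. Fix a nonconstant coordinate of $(x(t),s(t))$ and a noncritical value of it. Each $t$ attaining that value gives a nonsingular solution of $n$ quadratic equations and one linear equation. The $n+1$ unknowns are $t$ and affine coordinates on $\{Ax=b,\ s=A^Ty\}$. By Bézout's theorem there are at most $2^n$ such $t$.

Hence the total variations of the $2n$ functions $\log_2x_i(t)$ and $\log_2s_i(t)$ sum to at most $8n2^n\log_2(2+\rho)$. Cut the path into pieces on which this sum is at most 1. On the chord of each piece, the products are within a factor 2 of their values at an end point. ∎

### 3.2. Lower Bound for the General Market

Both of our constructions contain the following coordinates. Fix an integer $R\ge1$ and a real $d\ge1$, and put $W=Rd$.

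- There are $R$ *driving* coordinates with $w_i=d$ and $w_i^0=2d$. Let $P$ be the sum of their products $x_is_i$.
- There is one *balancing* coordinate with $w_i=w_i^0=15W/8$. Let $Q$ be its product.

On $\mathcal B(M)$ we have
$$W/M\le P,Q\le2MW. \tag{3.3}$$

**Lemma 3.5.** *Suppose that $\beta^2\le\frac98Rd^2$. Then $P-Q=W/8$ at $z^0$, and $P-Q\le-W/8$ wherever $\|xs-w\|\le\beta/2$. In both cases $P+Q\le31W/8$.*

*Proof.* The claims at $z^0$ are immediate. In the other case the Cauchy–Schwarz inequality gives
$$|P-W|+|Q-15W/8|\le\sqrt{R+1}\,\beta/2\le3W/4,$$
which implies both claims. ∎

The next construction iterates a tent map. Folding by absolute-value inequalities is an idea used by Ben-Tal and Nemirovski [4]. Here the right-hand side $b$ keeps the inequalities nearly tight on all of $\mathcal B(M)$.

**Theorem 3.6.** *Let $M\ge1$, $n\ge4\log_2\rho$ and $\Lambda(n,\rho)\ge600M$. There is an instance with at most $n$ variables, weight ratio $\rho$ and $0<w\le w^0\le2w$, such that every trajectory in $\mathcal B(M)$ that halves the residual with arcs of degree $D$ has at least $\Lambda/(600MD)$ arcs.*

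*Proof.* Take $R=\lfloor\min\{n/2,\rho^2\}\rfloor$ and $d=\rho/\sqrt R$. Then $3^{-1/4}\Lambda\le\sqrt W\le\rho$. Let $k$ be the largest integer with $224M2^k\le\sqrt W$. We have
$$k\ge1,\qquad2^k\ge\Lambda/(600M),\qquad R+2k+1\le n/2+2\log_2\rho\le n.$$

*The instance.* Let $y=(h,y_0,\dots,y_k)$. We define $A$ by listing the entries of $s=A^Ty$. Each driving slack is $64h+y_0$, and the balancing slack is $64h-y_0$. The remaining slacks are
$$s_j^\pm=h+y_j\mp2y_{j-1},\qquad j=1,\dots,k,$$
and they have weight 1 in both $w$ and $w^0$. Clearly $A$ has full row rank, $\gamma=1$ and $\beta=d\sqrt R=\rho$.

Let $X$ be the sum of the driving primal variables, and let $Y$ be the balancing primal variable. Put $F_j=x_j^++x_j^-$, $\bar F_j=x_j^+-x_j^-$ and $\bar F_{k+1}=0$. Choose $b$ so that $Ax=b$ reads
$$\begin{aligned}
64(X+Y)+\textstyle\sum_jF_j&=2^{14}4^k,\\
X-Y-2\bar F_1&=0,\\
F_j-2\bar F_{j+1}&=2\cdot4^{k-j}-3^{k-j},\qquad j=1,\dots,k.
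\end{aligned} \tag{3.4}$$
Setting all $\bar F_j=0$ gives a positive primal solution. Setting $h=1$ and all $y_j=0$ gives positive slacks. Thus $\mathcal F^0\neq\emptyset$, and we let $z^0$ be the $w^0$-center.

*Estimates on $\mathcal B(M)$.* Since $|\bar F_j|\le F_j$, downward induction in (3.4) yields
$$3^{k-j}\le F_j\le4^{k-j+1}-3^{k-j+1}.$$
The first two equations then give $126\cdot4^k\le X,Y\le130\cdot4^k$. By (3.3),
$$h=\frac1{128}\Big(\frac PX+\frac QY\Big)\ge\frac W{8320M4^k}>6M.$$

Put $\xi_j=y_j/h$ and $T(\xi)=2|\xi|-1$. We have $\min\{s_j^+,s_j^-\}=h(\xi_j-T(\xi_{j-1}))$ and $F_j\min\{s_j^+,s_j^-\}\le2M$. As $T$ has Lipschitz constant 2, its $k$-th iterate satisfies
$$|\xi_k-T^k(\xi_0)|\le\frac{2M}h\sum_{j=1}^k\Big(\frac23\Big)^{k-j}<1. \tag{3.5}$$

*Counting.* At $z^0$,
$$\frac{64+\xi_0}{64-\xi_0}=\frac PQ\cdot\frac YX\ge\frac{16}{15}\cdot\frac{63}{65}>\frac{65}{63},$$
so $\xi_0>1$. At the last point Lemma 3.5 gives $P/Q\le15/16$, and in the same way $\xi_0<-1$.

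Hence $\xi_0$ takes the values $1-2^{1-k}i$, $i=0,\dots,2^k$, at increasing times. At these values $T^k$ equals $(-1)^i$. By (3.5) the signs of $y_k$ alternate at those times. Lemma 2.2 with $K=2^k$ finishes the proof. ∎

Theorem 3.3(b) shows that the dependence on $M$ is also sharp. The worst-case number of segments is $\Theta(\Lambda/M)$, with absolute constants, whenever $M\ge2$, $n\ge4\log_2\rho$ and $\Lambda\ge600M\sqrt n\log_2M$.

### 3.3. Price Analysis of a Layered Linear Market

In a linear market we cannot impose equations such as (3.4). The allocations range over a product of simplices, and a point of $\mathcal B(M)$ may miss every budget by a factor $M$.

We therefore arrange the buyers in layers of decreasing wealth. The multiplier of a buyer will approximate a minimum of scaled prices, and a price in the next layer will approximate a maximum of multipliers. Related folding recursions occur in Zadeh's networks [16] and in [1, 11].

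Fix $M\ge1$, an integer $k\ge1$ and an even integer $q\ge2$, and put $L=64M^2$. For $1\le\ell\le k$ and $0\le\nu\le q$ define
$$S_\ell=\frac W{(L^2q)^{\ell-1}},\quad B_\ell=\frac{S_\ell}{Lq},\quad\eta_\ell=\frac1{8(4q)^\ell},\quad a_\ell=\frac{q\eta_\ell}2,\quad\theta_{\ell\nu}=-a_\ell+\nu\eta_\ell.$$
Then
$$S_{\ell+1}=B_\ell/L,\quad a_1=1/64,\quad a_{\ell+1}=\eta_\ell/8,\quad\eta_\ell\le a_\ell,\quad\textstyle\sum_\ell a_\ell\le1/56.$$

Layer $\ell$ has two goods $G_\ell,H_\ell$ and $q+1$ buyers $(\ell,\nu)$. The table lists all buyers and all nonzero utilities.

| Buyer | Utilities | $w_i$ | $w_i^0$ |
|---|---|---|---|
| $R$ driving buyers | 1 for $G_1$ | $d$ | $2d$ |
| one balancing buyer | 1 for $H_1$ | $15W/8$ | $15W/8$ |
| $(\ell,\nu)$ | $S_\ell(1+\theta_{\ell\nu})$ for $G_\ell$; $S_\ell(1-\theta_{\ell\nu})$ for $H_\ell$; if $\ell<k$, also $S_{\ell+1}$ for $G_{\ell+1}$ ($\nu$ even) or for $H_{\ell+1}$ ($\nu$ odd) | $B_\ell$ | $B_\ell$ |

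Thus $n_c=R+1+k(q+1)$ and $n_p=2k$. Equal shares, $\pi=e$ and large prices give a point of $\mathcal F^0$.

Throughout this subsection the allocation weights satisfy $0\le w_{ij}\le w_{ij}^0\le1$, and we assume
$$W\ge8L(2Lq)^{2k},\qquad2R\le qB_k,\qquad\beta^2\le\tfrac98Rd^2. \tag{3.6}$$
The first condition says that $B_k\eta_k\ge L^2$. In particular $B_k\ge1+k(q+1)$, and so
$$B_\ell\eta_\ell\ge L^2\quad\text{for all }\ell,\qquad n_c\le qB_k. \tag{3.7}$$

For a point of $\mathcal B(M)$ put
$$g_\ell=\frac{p_{G_\ell}}{S_\ell},\quad h_\ell=\frac{p_{H_\ell}}{S_\ell},\quad\mu_\ell=\frac{g_\ell+h_\ell}2,\quad\zeta_\ell=\frac{g_\ell-h_\ell}{g_\ell+h_\ell},\quad f_{ij}=u_{ij}\pi_ix_{ij}.$$
Then
$$\sum_jf_{ij}=u_i\pi_i,\qquad p_jx_{ij}=f_{ij}+x_{ij}s_{ij},\qquad x_{ij}s_{ij}\le M.$$

A *patron* of a good $j$ of layer $\ell$ is a buyer outside layer $\ell$ with $u_{ij}>0$. The patrons of $G_1$ are the driving buyers, and the patron of $H_1$ is the balancing buyer. Every later good has between 1 and $q$ patrons, all in the preceding layer. By (3.7), each good $j$ of layer $\ell$ satisfies
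$$\sum_{i\text{ not a patron of }j}f_{ij}+\sum_ix_{ij}s_{ij}\le M\big((q+1)B_\ell+n_c\big)\le3MqB_\ell\le\frac{S_\ell}{16M}. \tag{3.8}$$

**Lemma 3.7.** *On $\mathcal B(M)$ we have $1/M\le g_1,h_1\le3M$. Moreover, $\zeta_1\ge a_1$ at $z^0$, and $\zeta_1\le-a_1$ at the points of $\mathcal B(M)$ with $\|xs-w\|\le\beta/2$.*

*Proof.* Since $p_j=\sum_ip_jx_{ij}$, inequality (3.8) gives
$$P\le p_{G_1}\le P+W/16,\qquad Q\le p_{H_1}\le Q+W/16.$$
The first claim follows from (3.3). In the two cases of Lemma 3.5, the difference $p_{G_1}-p_{H_1}$ is at least $W/16$ and at most $-W/16$, respectively. In both cases the sum of the two prices is at most $4W$. ∎

**Lemma 3.8.** *Let $j$ be a good of layer $\ell+1$, and let $\bar\pi_j$ be the largest $\pi_i$ among its patrons. On $\mathcal B(M)$,*
$$\bar\pi_j\le\frac{p_j}{S_{\ell+1}}\le\max\Big\{\frac1{4M},\ \bar\pi_j+\frac{\eta_\ell}{64M}\Big\}.$$

*Proof.* The lower bound follows from $s_{ij}\ge0$.

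Suppose that $p_j>S_{\ell+1}/(4M)$. By (3.8), the buyers who are not patrons hold less than a quarter of good $j$. So the patrons hold at least half of it. Each patron has $s_{ij}\ge p_j-S_{\ell+1}\bar\pi_j$. Summing their products gives $p_j-S_{\ell+1}\bar\pi_j\le2qM$. Finally, by (3.7),
$$\frac{2qM}{S_{\ell+1}}=\frac{2M}{LB_{\ell+1}}\le\frac{2M\eta_\ell}{L^3}\le\frac{\eta_\ell}{64M}.\qquad∎$$

For the buyer $i=(\ell,\nu)$ define
$$\phi_i=\min\Big\{\frac{g_\ell}{1+\theta_{\ell\nu}},\ \frac{h_\ell}{1-\theta_{\ell\nu}}\Big\}.$$
Nonnegativity of the slacks gives $\pi_i\le\phi_i$. The minimum of two fractions is at most their mediant, so $\phi_i\le\mu_\ell$.

**Lemma 3.9.** *On $\mathcal B(M)$, for every $\ell$ and every buyer $i$ of layer $\ell$,*
$$\frac1{2M}\le g_\ell,h_\ell\le4M,\qquad f_{iG_\ell}+f_{iH_\ell}\ge\frac{B_\ell}{2M},\qquad\pi_i\ge\Big(1-\frac{\eta_\ell}{32}\Big)\phi_i.$$

*Proof.* Lemma 3.8 gives $g_{\ell+1},h_{\ell+1}\le\max\{1/(4M),\mu_\ell+\eta_\ell\}$. By Lemma 3.7 and induction, all $g_\ell$ and $h_\ell$ are at most $3M+\sum_\ell\eta_\ell\le4M$.

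Buyer $i$ values at most one good $j$ outside layer $\ell$. For this good,
$$f_{ij}\le p_j\le4MS_{\ell+1}=B_\ell/(16M).$$
As $\sum_jf_{ij}\ge B_\ell/M$, the second claim follows.

For $j\in\{G_\ell,H_\ell\}$ we have $x_{ij}s_{ij}\ge(\phi_i/\pi_i-1)f_{ij}$. Adding these two inequalities gives
$$\phi_i/\pi_i-1\le4M^2/B_\ell\le\eta_\ell/32,$$
which implies the third claim.

Finally, $\phi_i\ge\min\{g_\ell,h_\ell\}/(1+a_\ell)$. The third claim and Lemma 3.8 therefore give
$$\min\{g_{\ell+1},h_{\ell+1}\}\ge(1-2a_\ell)\min\{g_\ell,h_\ell\}.$$
Since $\sum_\ell2a_\ell\le1/28$, the lower bound $1/(2M)$ follows from Lemma 3.7. ∎

The next lemma says that each layer folds the price imbalance $q$ times, and that the last layer forces the trajectory to turn.

**Lemma 3.10.** *Let $z,z'\in\mathcal B(M)$.*

(a) *If $\ell<k$ and $\zeta_\ell(z)=\theta_{\ell\nu}$, then $(-1)^\nu\zeta_{\ell+1}(z)\ge a_{\ell+1}$.*

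(b) *If $0<\nu<q$, $\zeta_k(z)=\theta_{k,\nu-1}$ and $\zeta_k(z')=\theta_{k,\nu+1}$, then $(z+z')/2\notin\mathcal B(M)$.*

*Proof.* (a) Write $\mu=\mu_\ell\ge1/(2M)$ and $\eta=\eta_\ell$. We have $g_\ell=\mu(1+\theta_{\ell\nu})$ and $h_\ell=\mu(1-\theta_{\ell\nu})$. Hence $\phi_i=\mu$ for $i=(\ell,\nu)$, while $\phi_i\le\mu(1-\eta/2)$ for every other buyer of layer $\ell$.

By Lemmas 3.8 and 3.9, the good of layer $\ell+1$ valued by $(\ell,\nu)$ has scaled price at least $\mu(1-\eta/32)$. The other good has scaled price at most
$$\max\{\mu/2,\ \mu(1-\eta/2)+\mu\eta/32\}=\mu(1-15\eta/32).$$
The quotient $(g-h)/(g+h)$ increases in $g$ and decreases in $h$. Therefore $(-1)^\nu\zeta_{\ell+1}\ge7\eta/32\ge a_{\ell+1}$.

(b) Let $i=(k,\nu)$, and drop the layer index $k$. At $z$, the inequality $\pi_i\le\mu$ gives $s_{iH}\ge S\mu\eta$. Since $p_H\le2S\mu$,
$$f_{iH}\le p_Hx_{iH}\le\frac{2M}\eta\le\frac B{4M}.$$
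By Lemma 3.9, $f_{iG}\ge B/(4M)$, and so $x_{iG}\ge f_{iG}/p_G\ge B/(16M^2S)$.

At $z'$, the inequality $\pi_i'\le\mu'$ gives $s'_{iG}\ge S\mu'\eta\ge S\eta/(2M)$. At the midpoint, the product of the coordinate $(i,G)$ is therefore at least
$$\tfrac14x_{iG}s'_{iG}\ge\frac{B\eta}{128M^3}\ge32M>M.\qquad∎$$

**Lemma 3.11.** *Under (3.6), consider a trajectory in $\mathcal B(M)$ that halves the residual. If it consists of segments, it has at least $q^k/2$ of them. If it consists of arcs of degree $D$, it has at least $q^{k-1}/D$ of them.*

*Proof.* Call a time interval an *$\ell$-sweep* if $\zeta_\ell\ge a_\ell$ at one end and $\zeta_\ell\le-a_\ell$ at the other. By Lemma 3.7, the whole time interval is a 1-sweep.

By continuity, an $\ell$-sweep contains a strictly monotone sequence of times $\tau_0,\dots,\tau_q$ with $\zeta_\ell(\tau_\nu)=\theta_{\ell\nu}$. If $\ell<k$, Lemma 3.10(a) shows that the $q$ intervals between consecutive times are $(\ell+1)$-sweeps. Hence there are $q^{k-1}$ $k$-sweeps with disjoint interiors. Lemma 2.2, applied to $p_{G_k}-p_{H_k}$, proves the second claim.

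Now take a $k$-sweep and an odd $\nu$. By Lemma 3.10(b), a trajectory made of segments has a vertex strictly between $\tau_{\nu-1}$ and $\tau_{\nu+1}$. This gives $q/2$ vertices in the interior of each $k$-sweep, and proves the first claim. ∎

### 3.4. Complexity Analysis for Linear Markets

We first keep the market as small as possible.

**Theorem 3.12.** *Let $k,M\ge1$ be integers. There are a linear Fisher market (1.2), with $3k+2$ buyers, $2k$ goods and integer data, and a rational point $z^0\in\mathcal F^0$ with $x^0s^0\ge w$, such that:*

(a) *every number in the data and in $z^0$ has $O(k\log(2M))$ bits;*

(b) *every trajectory in $\mathcal B(M)$ that halves the residual with arcs of degree $D$ has at least $2^{k-1}/D$ arcs.*

*The same holds if the zero allocation weights are replaced by $1/4$.*

*Proof.* Take $q=2$, $R=1$ and $d=W=8L(4L)^{2k}$. Then $B_k=L^2/\eta_k$. Every $B_\ell$ and $S_\ell$ is an integer multiple of $B_k$, and hence of $1/\eta_\ell$. So all budgets and utilities are integers, and none exceeds $2W$.

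Consider the center whose buyer products are the numbers $w_i^0$ of the table and whose allocation products are $1/2$. Its prices sum to $\sum_iw_i^0+n_cn_p/2\le4W$. Therefore $1/2\le s_{ij}\le p_j\le4W$ and $x_{ij}\ge1/(8W)$.

Round all $x_{ij}$ and $p_j$ down to multiples of $1/(800n_cW^2)$, and give the remainder of each good to one buyer. Each of these numbers changes by a relative amount of at most $\epsilon=1/(100W)$. Recompute $u_i$, set $\pi_i=w_i^0/u_i$, and recompute $s_{ij}$. Call the resulting point $z^0$.

The relative change of $\pi_i$ is at most $2\epsilon$. So $s_{ij}$ changes by at most $3\epsilon p_j\le0.12$, which is less than a quarter of its value. Thus $z^0\in\mathcal F^0$, its buyer products are exactly $w_i^0$, and its allocation products lie in $[1/4,1]$. Its entries have the required length.

For allocation weights 0 or $1/4$ we have $\beta^2\le W^2+n_cn_p\le9W^2/8$. Hence (3.6) holds, and Lemma 3.11 gives (b). ∎

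**Remark.** Lemmas 3.7–3.9 and 3.10(a) use only nonnegativity of $x_{ij}$ and $s_{ij}$, so their estimates also hold at exact equilibria. Equilibrium prices are unique [8], and by compactness they depend continuously on the positive budgets. Hence, as the single driving budget falls from $2W$ to $W$, the equilibrium prices of $G_k$ and $H_k$ reverse their order at least $2^{k-1}$ times.

Wider layers bring the lower bound close to $\Lambda$.

**Theorem 3.13.** *Let $M\ge1$, and let $\kappa\ge1$ be an integer such that*
$$n\ge24\kappa^2\rho^{1/\kappa},\qquad\Lambda(n,\rho)\ge(32M)^{2\kappa+2}.$$
*There is an instance with the constraints of a linear market, allocation weights 1, at most $n$ variables, weight ratio $\rho$ and $w\le w^0\le2w$, with the following property. Every trajectory of segments in $\mathcal B(M)$ that halves the residual has at least*
$$\frac{\Lambda(n,\rho)}{(32M)^{2\kappa+2}}$$
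*segments.*

*Proof.* Note that $(32M)^2=16L$ and $\rho\ge\Lambda\ge2L$. Put
$$n'=\Big\lfloor\frac n{12\kappa^2}\Big\rfloor,\qquad R=\min\Big\{n',\Big\lfloor\frac{\rho^2}{4L^2}\Big\rfloor\Big\},\qquad d=\frac\rho{\sqrt R},\qquad V=\sqrt{\frac W{8L}}.$$
Then
$$n'\ge\frac n{24\kappa^2}\ge\rho^{1/\kappa},\qquad d\ge2L,\qquad R\ge\frac{\min\{n,\rho^2\}}{8\kappa^2L^2}.$$
Since $W=\rho\sqrt R$, we obtain
$$(4L)^\kappa\le\frac\Lambda{6L\sqrt\kappa}\le V\le\rho. \tag{3.9}$$

Let $q_j=V^{1/j}/(2L)$. By (3.9), $2\le q_\kappa\le n'$. Let $k\le\kappa$ be the least positive integer with $q_k\le n'$, and let $q$ be the largest even integer not exceeding $q_k$. Then $q\ge2$ and $q\ge q_k/2$.

Take the layered market with these parameters and with $w_{ij}=w_{ij}^0=1$, starting at the $w^0$-center. It has $\gamma=1$ and $\beta=d\sqrt R=\rho$. Its number of variables is
$$(R+1+k(q+1))(2k+1)\le(k+1)(n'+1)(2k+1)\le12k^2n'\le n.$$

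The first condition in (3.6) holds because $(2Lq)^k\le V$, and the third is immediate. For the second there are two cases.

- If $k=1$, then $qB_1=Rd/L\ge2R$.
- If $k\ge2$, then $q_{k-1}>n'\ge R$, so $W\ge V^2\ge(2LR)^{k-1}(2Lq)^k$. Hence $B_k=WL^{1-2k}q^{-k}\ge R$, and again $qB_k\ge2R$.

By Lemma 3.11 and (3.9), the number of segments is at least
$$\frac{q^k}2\ge\frac V{2(4L)^k}\ge\frac\Lambda{12L\sqrt\kappa\,(4L)^\kappa}\ge\frac\Lambda{(16L)^{\kappa+1}}.\qquad∎$$

**Corollary 3.14.** *Fix $M\ge2$ and let $\rho\to\infty$. Consider instances with the constraints of a linear market, positive weights, at most $n$ variables and weight ratio $\rho$. The worst-case number of segments needed to halve the residual in $\mathcal B(M)$ is*

(a) *$\Theta(\Lambda)$ if $n\ge\rho^c$ for a fixed $c>0$, with constants depending on $M$ and $c$;*

(b) *between $\Lambda\rho^{-o(1)}$ and $\lceil12\Lambda\rceil$ if $n\ge(\log_2\rho)^3$.*

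*Proof.* By Lemma 3.2, the first loop of Algorithm 1 halves the residual. With the chain of Theorem 3.3(a), this gives the upper bounds.

For the lower bounds, apply Theorem 3.13 with $\kappa=\lceil2/c\rceil$ in (a), and with $\kappa=\lceil\log_2\rho/\log_2\log_2\rho\rceil$ in (b). In the second case $\rho^{1/\kappa}\le\log_2\rho$ and $(32M)^{2\kappa+2}=\rho^{o(1)}$. Since $\Lambda\ge\sqrt\rho$, the hypotheses hold for large $\rho$ in both cases. ∎

## 4. Numerical examples

The figures below follow from the proofs and are not the output of experiments. We take $M=4$, which covers every run of the method of [9] that keeps $\delta(v)\le1$.

**Problem 1.** In the construction of Theorem 3.6, take $R=1$ and $W=4^{k+10}$, so that $\sqrt W\ge224M2^k$. For $k=2$,
$$A=\begin{pmatrix}64&64&1&1&1&1\\1&-1&-2&2&0&0\\0&0&1&1&-2&2\\0&0&0&0&1&1\end{pmatrix},\qquad b=\begin{pmatrix}2^{18}\\0\\5\\1\end{pmatrix},$$
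and $w=(2^{24},\,15\cdot2^{21},\,1,\,1,\,1,\,1)^T$. The vector $w^0$ is obtained by doubling the first entry of $w$.

For general $k$ there are $2k+2$ variables. The least number of segments in $\mathcal B(4)$ that halves the residual lies between $2^k$ and $12288\cdot2^k$. With 72 variables it exceeds $3\cdot10^{10}$.

**Problem 2.** Take $k=41$ in Theorem 3.12, so that $W=2^{997}$. The market has 125 buyers and 82 goods, and each buyer values at most three goods. All budgets and utilities have fewer than 1000 bits. From the constructed start, at least $2^{40}$ segments in $\mathcal B(4)$ are needed to halve the residual.

The random tests in [9] use $w=w^0/2$. In that case the solution is $(x^0,y^0/2,s^0/2)$, and the weighted central path is a single segment. Thus halving all the weights takes one step, while halving only one of them can take exponentially many.

## 5. Conclusion

For feasible trajectories in $\mathcal B(M)$, with fixed $M\ge2$ and $n\ge4\log_2\rho$, the best possible replacement for the factor $\rho=\beta/\gamma$ in (1.1) has order
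$$\min\{\rho,\ n^{1/4}\rho^{1/2}\}.$$
In particular, no bound independent of the dimension can be sublinear in $\rho$, even for the constraints of a linear market. On linear markets, no bound valid for all starts with $x^0s^0\ge w$ can be polynomial in the input length. This remains true for arcs of polynomially bounded degree.

The lower bounds depend on the given starting point. They are consistent with Ye's polynomial algorithm [15], which chooses its own well-centered start. They do not cover infeasible methods or one-sided neighborhoods. Theorem 3.3(b) shows how to escape them for positive weights, by temporarily raising the small products by a large factor. We have not determined whether the factor $\rho^{o(1)}$ in Corollary 3.14(b) can be removed.
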